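\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\Ex}{\mathbb E}
\newcommand{\ga}{\gamma}
\newcommand{\eps}{\varepsilon}

\title{Beam Search as a Substitute for Viterbi:\\
Degree and Margin Bounds for Structured Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Search-based learners give up exact decoding in exchange for unrestricted
features. We ask whether features can repay this loss on first-order chains
with $K$ tags and length $T$, when the data have margin $\ga$ under Viterbi
decoding and the breadth-first beam does not merge hypotheses. Fix
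$K\ge3500$ and $T$, and let $\ga\to0$. At every constant width below
$K^{T-3}$, scores that are polynomials in the edge weights need degree
$\Theta(\log\frac1\ga)$. In sufficiently high dimension, the best kernel has
margin $\exp(-\Theta(\log^2\frac1\ga))$, measured against perturbations of
all scores. These are the same orders as for greedy search. If the width may
vary with position, the peak width that is necessary and sufficient for a
margin polynomial in $\ga$ at every length is $K^{\Theta(K)}$.
\end{abstract}

\section{Introduction}

The LaSO framework of \citet{daume05} trains a structured predictor inside
the approximate search that will later decode it. Its guarantees assume that
the data are separable \emph{by that search}, and its authors point out that
separability under exact decoding does not imply this. There are two natural
remedies. One can widen the beam: in their chunking experiments, a beam of
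$25$ does as well as exact search. One can also enrich the features, which
may inspect the whole input and the whole history, or be given by a kernel.

We study how far these remedies can go together, on the simplest structured
problem. The data come from a first-order chain with $K$ tags and length $T$,
and Viterbi decoding separates them with margin $\ga$. We would like a
feature map under which beam search separates them with a margin polynomial
in $\ga$. As in the generic LaSO search, the beam ranks prefixes by score and
does not merge those that end in the same tag.

For large $K$, no such map exists at any constant width below $K^{T-3}$,
although there are only $K^T$ outputs. Here $K$ and $T$ are fixed, $\ga$
tends to zero, the input dimension is unrestricted, and the margin must
protect against perturbations of all scores. For polynomial kernels we need
no assumption on dimension or margin: unless the degree grows like
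$\log\frac1\ga$, they fail to separate the data at all. The reason is that a
full beam must discard all but a $1/K$ fraction of its candidates, while a
polynomial score reveals only about one bit about the correct hypothesis.

The answer changes if the width may follow a prescribed schedule. We give a
schedule with peak width $K^{2K}$, independent of $T$, under which linear
features reproduce Viterbi and the perceptron keeps its exact-search mistake
bound. We also show that on long chains no kernel brings the peak below
$K^{(1-o(1))K}$ while keeping a polynomial margin. With merging, width $K$
is of course enough.

\section{Previous Work}

The structured perceptron makes at most $R^2/\ga^2$ mistakes under exact
decoding, where $R$ bounds feature differences \citep{collins02}. Versions
for beam search are due to \citet{collins04} and \citet{daume05}.
\citet{xu07} gave a counterexample to convergence under the margin defined in
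the latter paper. They recovered convergence from stronger conditions, such
as a \emph{level margin}, under which the correct prefix leads all prefixes
of its length. \citet{huang12} prove convergence of violation-fixing updates
under separability conditions on prefixes. \citet{kulesza07} show that
approximate inference can destroy separability in graphical models. In all of
this work the features are given. \citet{liang08} add features to replace a
chain by independent classifiers, with no search.

At width one, our question is close to that of representing an intersection
of halfspaces by a single threshold. No fixed degree suffices for this
\citep{minsky69}, logarithmic degree is needed for two majorities
\citep{sherstov13}, and arbitrary embeddings suffer a quasi-polynomial loss
\citep{bun19}. Matching constructions come from rational approximation
\citep{newman64,beigel95,klivans08,beygelzimer19}. These lower bounds concern
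a predictor that commits to one answer. A beam may postpone its decision,
keep exponentially many answers, and prune them adaptively. We know of no
earlier lower bound against such a decoder that holds for every kernel.

\section{Imitating Exact Search}

\subsection{Chains and Beams}

An output is a sequence $y\in\Z_K^T$, where $\Z_K=\{0,\dots,K-1\}$. It uses
the $T$ \emph{edges} $(1,y_1)$ and $(t,y_{t-1},y_t)$, $2\le t\le T$. Let $E$
be the set of all edges. A \emph{table} is a vector $\theta\in[-1,1]^E$, and
$S(y)$ is the sum of $\theta_e$ over the edges of $y$; we use the same
notation for prefixes. A table has \emph{gap} $\ga$ if its best output
exceeds every other output by at least $\ga$. Throughout, $0<\ga\le1$.

The \emph{nodes} at level $t$ are the prefixes of length $t$, and each node
has a score. Beam search with widths $b_1,\dots,b_{T-1}$ starts from the
empty prefix. Its candidates at level $t$ are all one-tag extensions of the
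previous beam. It keeps the $b_t$ best candidates, or all of them if there
are fewer. At level $T$ it returns the best candidate. Ties are broken by a
fixed order on the nodes.

\subsection{Scoring Functions}

\paragraph{Polynomial scores.}
A \emph{polynomial scoring} gives each node its own polynomial in the entire
table. It \emph{solves} a set of tables if the search returns the best output
on each. This covers a polynomial kernel on $\theta$ with unlimited lookahead
and separate weights for every history.

\paragraph{Arbitrary kernels.}
An input $x=(x_e)_{e\in E}$ gives each edge a vector in the unit ball of
$\R^d$. A target $w$ in the same ball defines the table
$\theta_e=w\cdot x_e$. A \emph{feature map} sends an input $x$ and a node
$\nu$ to a vector $\Phi(x,\nu)$ in the unit ball of a Hilbert space. It may
depend on $K,T,d,\ga$ and the widths, but not on $w$, and it need not be
continuous or computable. A bounded heuristic can be included as one more
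coordinate.

We say that $\Phi$ has \emph{margin} $\mu$ if every target $w$ has a weight
vector $v(w)$ of norm at most one with the following property. On every input
whose table has gap $\ga$, the search with scores $v(w)\cdot\Phi(x,\nu)$
returns the best output, and it still does so when each score is changed
arbitrarily by less than $\mu/2$.

For greedy and exact search this is the usual margin, and at any width it is
implied by a level margin of $\mu$. At intermediate widths it asks more than
the definition of \citet{daume05}, which perturbs only the correct nodes.

\subsection{Constant Width}

Call a choice of $K$, $T$ and widths \emph{hard} if there are $c,\ga_0>0$,
depending only on $K$ and $T$, such that for every $\ga<\ga_0$:
\begin{enumerate}
\item[(a)] some finite set of tables with gap $\ga$ is solved by no
polynomial scoring of degree less than $c\ln\frac1\ga$;
\item[(b)] for all $d\ge d_0(K,T,\ga)$, no feature map has margin greater
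than $\exp(-c\ln^2\frac1\ga)$.
\end{enumerate}

\begin{theorem}\label{thm:const}
Let all widths equal $b$, where $1\le b<K^{T-3}$. If $K\ge3500$, the problem
is hard. If $b$ is a power of $K$, then $K\ge10$ suffices.
\end{theorem}

Part (a) gives a training set that exact search separates with a single
feature ($d=1$, $w=1$). With a polynomial kernel of degree below
$c\ln\frac1\ga$, no weight vector makes the beam correct on this set, so no
update rule can reach zero training error. Part (b) shows that no other
kernel restores a polynomial margin. Both parts have the right order in
$\ga$, by the standard rational approximation argument (Appendix~B):

\begin{proposition}\label{prop:match}
Fix $K$ and $T$, and let $\ga\le1/2$. For any widths, a polynomial scoring of
degree $O(\log\frac1\ga)$ solves all tables with gap $\ga$, and in every
dimension some feature map has margin $\exp(-O(\log^2\frac1\ga))$.
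\end{proposition}

\subsection{Variable Width}

A beam of constant width must fill its spare slots, and the descendants of
these extra hypotheses later compete with the correct one. A schedule can
avoid this. It lets the search perform one of Viterbi's $K$ maximizations at
each step while the others wait. This gives the next two results (proofs in
Appendix~C).

\begin{theorem}\label{thm:upper}
For every $K\ge2$ there is a schedule with all $b_t\le K^{2K}$ such that, for
every $T$, a scoring of degree one solves all tables with a unique best
output. For every $d$ and $\ga$, a corresponding feature map has margin
$\ga/(\sqrt5\,T)$.
\end{theorem}

The factor $T$ comes from scaling a sum of $T$ edge vectors into the unit
ball, and is present for the usual exact model too. Let $R$ bound
$\|\sum_{e\in y}x_e-\sum_{e\in y'}x_e\|$ over all training inputs and all
outputs $y,y'$.

\begin{corollary}\label{cor:perc}
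On any training sequence that exact search separates with margin $\ga$, a
perceptron using this schedule makes at most $R^2/\ga^2$ mistakes.
\end{corollary}

The peak width cannot be much reduced. Define
\[
B(K)=\max_{1\le m<K}\ \frac1{m+1}\Bigl(\frac{K-m}2\Bigr)^m .
\]
Taking $m=K-\lceil K/\ln K\rceil$ shows that $B(K)=K^{(1-o(1))K}$. For $45$
tags, $m=30$ gives $B(45)>10^{24}$.

\begin{theorem}\label{thm:var}
Let $K\ge3$, let all widths be at most $b<B(K)$, and let $T\ge K^4b$. Then
the problem is hard.
\end{theorem}

Thus the least peak width that allows a dimension-free margin polynomial in
$\ga$, at every length, lies between $B(K)$ and $K^{2K}$.

\section{Hard Instances}

In this section we prove part (a) of Theorems~\ref{thm:const}
and~\ref{thm:var}. Appendix~A shows that (a) always implies (b).

\subsection{Chains Built from Selectors}

A \emph{selector} consists of $K-1$ variables $a_1,\dots,a_{K-1}$. It gives
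option $i\in\Z_K$ the weight $a_i$, where $a_0=0$. The magnitudes will
increase with $i$, so the best option is the largest $i$ with $a_i>0$, or $0$
if there is none. To \emph{set the selector to $i$} is to make $a_i$ its only
positive variable, with none positive if $i=0$.

Each position $t\ge2$ holds one of two kinds of layer.
\begin{itemize}
\item A \emph{pointer layer} has a selector $(t,k)$ for each tag $k$. The
edge $(t,k',k)$ gets the weight of option $k'$ in this selector.
\item A \emph{shift layer} has one selector. The edge $(t,k',k)$ gets the
weight of option $k'-k \bmod K$.
\end{itemize}
Edges at position $1$ have weight zero, and we add $1/2$ to each edge
$(T,k',0)$.

Number all $n\le K^2T$ variables by position, then selector, then option. Put
$U=\lfloor(\log_2\frac1\ga-1)/n\rfloor-4$, which is positive for small $\ga$.
Variable $j$ takes the value $(-1)^{\sigma_j}2^{u_j}$, where
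\[
\sigma\in\F_2^n,\qquad
u_j\in I_j=\{-(n-j+1)(U+4)+l:\ l=0,\dots,U-1\}.
\]
These choices give our finite set of tables. Every magnitude lies in
$[2\ga,1/32]$ and is at least $32$ times the previous one.

Each table has gap $\ga$. Its best output $y$ is found by putting $y_T=0$ and
following the best options backwards. To see this, take $y'\ne y$. If
$y'_T\ne0$, then $S(y)-S(y')\ge\frac12-\frac1{31}$. Otherwise let $t$ be
maximal with $y'_{t-1}\ne y_{t-1}$. Both outputs use the same selector at
position $t$; let $\lambda$ be its smallest magnitude. Then $y$ gains at
least $31\lambda/32$ at position $t$ and loses at most $\lambda/31$ earlier,
so it wins by at least $\lambda/2\ge\ga$. In particular, the best output
depends only on $\sigma$.

\subsection{Comparisons Become Parities}

Say that a term of a polynomial is \emph{dominant} at $u$ if, at the point
$(2^{u_j})_j$, its absolute value exceeds the sum of the absolute values of
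all other terms. The next lemma is a form of the isolation argument of
\citet{klivans01}.

\begin{lemma}\label{lem:dom}
Let $\rho=\log_2(4n+1)$. Given $P$ nonzero polynomials of degree at most $L$,
with $PnL(2n\rho+1)<U$, there is a $u\in\prod_jI_j$ at which each has a
dominant term.
\end{lemma}

\begin{proof}
For a polynomial $\sum_\alpha c_\alpha a^\alpha$ let
$\varphi(u)=\max_\alpha(\log_2|c_\alpha|+\alpha\cdot u)$. On a line parallel
to an axis, $\varphi$ is convex and piecewise linear with slopes in
$\{0,\dots,L\}$, so it has at most $L$ breakpoints. A uniform $u$ is within
$n\rho$ of a breakpoint on its line with probability at most
$L(2n\rho+1)/U$. Hence some $u$ avoids this for all $n$ axes and all $P$
polynomials.

Fix a polynomial and let $\alpha$ attain the maximum at $u$. Along each axis,
$\varphi$ is affine within distance $n\rho$ of $u$, so $\alpha$ attains the
maximum on these segments. The region where it does so is convex, and
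therefore contains $u+[-\rho,\rho]^n$. Evaluating at
$u+\rho\,\mathrm{sign}(\beta-\alpha)$ gives
$|c_\beta|2^{\beta\cdot u}\le
2^{-\rho\|\beta-\alpha\|_1}|c_\alpha|2^{\alpha\cdot u}$. Finally,
$\sum_{\beta\ne\alpha}2^{-\rho\|\beta-\alpha\|_1}\le(1+\frac1{2n})^n-1<1$.
\end{proof}

Suppose, for a contradiction, that a scoring of degree $L<c\ln\frac1\ga$
solves all our tables. The scores are polynomials of degree at most $L$ in
the selector variables. For small enough $c$ and $\ga_0$,
Lemma~\ref{lem:dom} applies to the at most $TK^{2T}$ nonzero differences
between scores of nodes at the same level. Fix the resulting $u$ for the rest
of the section.

A difference has the sign of its dominant term $c_\alpha a^\alpha$. So
\emph{the outcome of each comparison is an affine function of $\sigma$ over
$\F_2$}. Call its linear part, $\alpha\bmod2$, the \emph{direction} of the
comparison. If the difference is identically zero, the outcome is constant
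and the direction is zero.

\begin{lemma}\label{lem:onebit}
Adding a node to a set of nodes at the same level increases the dimension of
the span of their pairwise directions by at most one.
\end{lemma}

\begin{proof}
Otherwise the new score $f$ and two old scores $f',f''$ give differences
$f-f'$ and $f''-f$ whose dominant monomials are distinct, and neither is
dominant for any old pair. Then $f'\ne f''$, and the three polynomials
$f-f'$, $f'-f''$, $f''-f$ have distinct dominant monomials. They sum to zero,
so each dominant term is cancelled by non-dominant terms of the other two.
The total size of the dominant terms is then at most that of the non-dominant
terms, which contradicts dominance.
\end{proof}

\subsection{The Instance for Constant Width}

Use pointer layers at positions $2,\dots,T-1$ and a shift layer at $T$. We
hide the correct prefix in a random sample and show that comparisons can
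hardly locate it.

Draw, independently and uniformly, prefixes $Q_1,\dots,Q_p\in\Z_K^{T-2}$, an
index $i\in\{1,\dots,p\}$ and a tag $z$, where $p\ge2$. Let $\sigma^0$ set
the last selector to $z$ and have independent uniform signs elsewhere. Put
$y=(Q_i,z,0)$. Obtain $\sigma^1$ from $\sigma^0$ by setting selector
$(t,y_t)$ to $y_{t-1}$ for $2\le t\le T-1$. Under $\sigma^1$ the best output
is $y$. Given $i$, the other sample points are uniform and independent of
$\sigma^1$.

Fix $r$ levels, each at most $T-2$. The \emph{view} of $\sigma$ consists of
the sample and the outcomes of all comparisons among its prefixes at these
levels.

\begin{lemma}\label{lem:sample}
Suppose a rule selects at most $H$ indices from each view. Applied to the
view of $\sigma^1$, it selects $i$ with probability at most
\[
\frac{2^rH}p+\frac{r(p-2)}K .
\]
\end{lemma}

\begin{proof}
Delete the coordinates of the last selector from all directions. Let $W$ be
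the span of the directions in the view, and $W'$ the span of those between
indices other than $i$. By Lemma~\ref{lem:onebit}, $\dim W'\le r(p-2)$ and
$\dim W\le\dim W'+r$.

Choose $\dim W'$ \emph{pivot} coordinates such that every nonzero vector of
$W'$ is nonzero on some pivot. This choice depends only on $i$ and the other
sample points. A pivot belongs to some selector $(t,k)$, which is overwritten
only if $y_t=k$. So some pivot is overwritten with probability at most
$r(p-2)/K$.

Condition on a sample, $i$ and $z$ for which no pivot is overwritten. Let
$W_0$ consist of the vectors of $W$ supported on overwritten coordinates.
Then $W_0\cap W'=\{0\}$, so $\dim W_0\le r$. The view is determined by the
linear functional that $\sigma$ induces on $W$. For $\sigma^0$ this
functional is uniform. For $\sigma^1$ it is uniform subject to prescribed
values on $W_0$. Hence any event about the view is at most $2^r$ times as
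likely under $\sigma^1$ as under $\sigma^0$.

Without conditioning, $i$ is independent of the view of $\sigma^0$, so the
rule selects it from that view with probability at most $H/p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:const}, part (a)]
Let $K^s\le b<K^{s+1}$, so that $s+2\le T-2$. Nothing is pruned through level
$s$, and every node at level $s+1$ is a candidate. Run the search on
$\sigma^1$. The prefixes of $Q_i$ stay in the beam.

Suppose first that $b=K^s$. Take $p=3$ and the single level $s+1$, and select
one index whose prefix ranks first. Each of the other two sample points is in
this beam with probability $1/K$. If neither is, we select $i$.
Lemma~\ref{lem:sample} gives $1-\frac2K\le\frac23+\frac1K$, so $K\le9$.

For general $b$, take $p=400$ and the levels $s+1$ and $s+2$. Order equal
prefixes by sample index. Among the $j$ indices that rank highest at level
$s+1$, let $i_j$ be the one that ranks highest at level $s+2$. Put
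$f=b/K^{s+1}$, and select $i_j$ for each $j$ with $|j-1-399f|<20$. This
selects at most $40$ indices.

Let $N$ count the other sample points in the beam at level $s+1$. It is
binomial with mean $399f$ and variance below $100$, so $|N-399f|<20$ with
probability at least $3/4$. The probability that some other sample point is
in the beam at level $s+2$ is at most $399b/K^{s+2}<399/K$. If none is, then
$i=i_{N+1}$: the top $N+1$ indices at level $s+1$ all give candidates at
level $s+2$, and only that of $i$ is kept. Lemma~\ref{lem:sample} now gives
\[
\frac34-\frac{399}K\le\frac{4\cdot40}{400}+\frac{796}K ,
\]
so $K<3500$.
\end{proof}

\subsection{The Instance for Variable Width}

Let $m$ attain the maximum in $B(K)$. Use pointer layers at positions
$2,\dots,m$ and shift layers at the remaining $M=T-m$ positions. In each
shift layer, keep $a_3,\dots,a_{K-1}$ negative, which leaves two free signs.

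Following the pointers back from each of the $K$ tags at position $m$ gives
$K$ prefixes, which we call \emph{survivors}. The best output begins with the
survivor ending in $\Sigma$, the sum modulo $K$ of the best options in the
shift layers. We first show that the search cannot predict $\Sigma$.

\begin{lemma}\label{lem:surv}
For every choice of the free signs, all $K$ survivors are in the beam at
level $m$.
\end{lemma}

\begin{proof}
The beams through level $m$ are determined by the comparisons between
consecutive candidates in each sorted list, at most $mKb\le K^2b$ in all. Fix
the pointer signs. The shift signs for which these comparisons keep their
outcomes form an affine subspace $A$ of density at least $2^{-K^2b}$. It
suffices to show that $\Sigma$ takes every value on $A$, since the search is
correct throughout $A$.

Make the free shift signs uniform. In one layer the best option $X$ is $2$ if
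$a_2>0$, is $1$ if $a_2<0<a_1$, and is $0$ otherwise. Let $\omega\ne1$ be a
$K$th root of unity and let $\chi$ be a character of the two signs. If $\chi$
involves the sign of $a_1$, the terms with $a_2>0$ cancel and
$|\Ex\chi\omega^X|\le\frac12$. Otherwise
\[
|\Ex\chi\omega^X|\le\tfrac12+\tfrac14|1+\omega|
\le1-\sin^2\tfrac\pi{2K}\le1-K^{-2}.
\]
The indicator of $A$ is an average of signed characters, so
$|\Ex\,1_A\omega^\Sigma|\le e^{-M/K^2}$. Fourier inversion gives, for each
tag $k$,
\[
K\Pr[A\text{ and }\Sigma=k]\ge2^{-K^2b}-(K-1)e^{-M/K^2}>0,
\]
because $M\ge K^4b-K$ and $K\ge3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:var}, part (a)]
Fix the shift signs. Consider ordered tuples of $m+1$ sequences in $\Z_K^m$
that differ pairwise at every position. They use disjoint selectors. Given a
tuple, set these selectors so that all $m+1$ sequences are survivors, and set
all other pointer selectors to $0$.

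At each of the $m$ levels, exactly one member of the tuple ranks last among
the members. So some member never ranks last. There is therefore an index
whose member never ranks last in at least a $1/(m+1)$ fraction of the tuples.
By averaging, we can fix the other $m$ members so that this holds for a set
$\mathcal Q$ of at least $(K-m)^m/(m+1)$ choices of the remaining one.

Let $V$ be the affine space of pointer signs in which the selectors of the
$m$ fixed members keep their settings. Throughout $V$ these members are
survivors, so by Lemma~\ref{lem:surv} all their prefixes are kept.

Take $Q\in\mathcal Q$. At some point of $V$, the prefix of $Q$ at each level
outranks the prefix of some fixed member. Choose one such comparison per
level. These are $m$ consistent affine equations, so they hold on at least a
$2^{-m}$ fraction of $V$. Wherever they hold, $Q$ reaches the beam at level
$m$: inductively, its prefix is a candidate that outranks a kept node.
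Averaging over $V$ gives $b\ge2^{-m}|\mathcal Q|\ge B(K)$, a contradiction.
\end{proof}

\section{Summary and Discussion}

We have measured what it costs to replace Viterbi decoding by a beam when the
features may be redesigned freely. For large tag sets, a constant width that
is almost exhaustive gives the same order of degree, and of log-margin, as
greedy search. With a schedule, a peak width of $K^{\Theta(K)}$ is necessary
and sufficient for a polynomial margin at every length. In this sense,
features cannot take the place of merging hypotheses.

Our treatment of kernels is closest to that of \citet{daniely14}, who average
over rotations to reduce an arbitrary kernel to polynomials. Averaging
preserves convex conditions, but success of beam search is not convex in the
scores. Lemma~\ref{lem:canon} therefore finds actual inputs on which all
scores are simultaneously close to polynomials. Its first step combines
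Ramsey's theorem with the exclusion of order comparisons, an idea also used
by \citet{fang24} in communication complexity.

The results have several limits. They are worst-case and asymptotic: $c$ and
$\ga_0$ are very small, and the dimension in part (b) comes from Ramsey's
theorem. They do not conflict with the good behavior of small beams on
natural data. We do not claim part (b) for the weaker margin that perturbs
only correct nodes, under which arbitrarily small differences between
incorrect nodes may steer the search. Part (a) does not depend on that
choice. Theorem~\ref{thm:const} concerns breadth-first search in which every
tag sequence is allowed. We leave open the case of constant width with few
tags, and the constant between $1$ and $2$ in the exponent of
$K^{\Theta(K)}$.

\section*{Appendix A. Proof of Part (b)}

Write $\|F\|_1$ for the sum of the absolute values of the coefficients of a
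polynomial $F$, and $[N]$ for $\{1,\dots,N\}$.

\begin{lemma}\label{lem:canon}
For all $n,J$ and $\eps>0$, the following holds when $d$ is large enough. Let
$v(w)$ and $\Phi_1(x),\dots,\Phi_J(x)$ be any maps into the unit ball of a
Hilbert space, defined for $w$ and $x=(x_1,\dots,x_n)$ with all vectors in
the unit ball of $\R^d$. There are polynomials $F_1,\dots,F_J$ in $n$
variables, with $\|F_j\|_1\le1$, such that for every $a\in[-1,1]^n$ some $w$
and $x$ satisfy
\[
\Bigl|w\cdot x_e-\frac{a_e}{4\sqrt n}\Bigr|\le\eps\ \text{ for all }e,
\qquad
|v(w)\cdot\Phi_j(x)-F_j(a)|\le\eps\ \text{ for all }j.
\]
\end{lemma}

\begin{proof}
We choose large integers $D'$, $N$ and $N'$, in this order, depending only on
$n,J,\eps$. Take $D=2nD'$ \emph{slots}. Slot $i$ has an owner $e(i)\in[n]$
and a sign $\eta_i=\pm1$, with $D'$ slots for each combination. Let
$d\ge DN'$ and take orthonormal vectors $g_{i,s}$ for $i\in[D]$, $s\in[N']$.
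For $p,q\in[N']^D$ define the unit vectors
\[
w(p)=\frac1{\sqrt D}\sum_ig_{i,p_i},\qquad
x_e(q)=\frac1{\sqrt{2D'}}\sum_{i:\,e(i)=e}\eta_i\,g_{i,q_i}.
\]
If $Z=\{i:p_i=q_i\}$ is the \emph{agreement set}, then
\begin{equation}\label{eq:inner}
w(p)\cdot x_e(q)=\frac1{2D'\sqrt n}\sum_{i\in Z:\,e(i)=e}\eta_i .
\end{equation}
Put $f_j(p,q)=v(w(p))\cdot\Phi_j(x(q))$ and $\delta=\eps/(8D+4)$.

\emph{Step 1: the scores nearly depend only on $Z$.}
The product Ramsey theorem \citep{graham90} states the following. Given $D$,
$N$ and a number of colors, for large $N'$ every coloring of the $D$-tuples
of two-element subsets of $[N']$ is constant on
$\prod_i\binom{A_i}2$, for some sets $A_i$ of size $N+1$.

Color a tuple by the list of the $4^DJ$ values $f_j(p,q)$ obtained by taking
each $p_i$ and $q_i$ to be the smaller or larger element of the $i$th subset,
rounded down to multiples of $\delta$. Delete the largest element of each
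$A_i$, so that every remaining element is the smaller member of some pair,
and rename the rest $[N]$ in order. On $[N]^D\times[N]^D$, the rounded value
of $f_j(p,q)$ now depends only on which of $<,=,>$ holds in each slot.

Fix all slots but one, and let $s,t$ be the entries of $p,q$ in that slot.
Let $\alpha$ and $\beta$ be the rounded values of $f_j$ for $s>t$ and $s<t$.
Hilbert's inequality \citep{hardy52} says that the matrix with zero diagonal
and entries $1/(s-t)$ has operator norm at most $\pi$. Since $f_j(s,t)$ is an
inner product of vectors of norm at most one,
\[
\pi N\ge\Bigl|\sum_{s\ne t}\frac{f_j(s,t)}{s-t}\Bigr|
\ge(|\alpha-\beta|-\delta)\sum_{s>t}\frac1{s-t}.
\]
The last sum is at least $N(\ln N-1)$, so $|\alpha-\beta|\le2\delta$ for
large $N$. Changing one slot at a time, we find that pairs with the same
agreement set have values of $f_j$ within $(2D+1)\delta$.

\emph{Step 2: this dependence has small coefficients.}
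On $[N]^D$ with the uniform measure, take the orthogonal (Efron--Stein)
decompositions $v(w(p))=\sum_{C\subseteq[D]}v_C(p)$ and
$\Phi_j(x(q))=\sum_C\Phi_{j,C}(q)$ \citep[Section~8.3]{odonnell14}. The
component indexed by $C$ depends only on the slots in $C$, and has mean zero
in each of them. Put $c_{j,C}=\Ex_p[v_C(p)\cdot\Phi_{j,C}(p)]$. By
Cauchy--Schwarz and orthogonality, $\sum_C|c_{j,C}|\le1$.

Let $p$ be uniform, and let $q$ copy $p$ on $Z$ and be independent and
uniform elsewhere. Then the mean of $f_j(p,q)$ is
\[
G_j(Z)=\sum_{C\subseteq Z}c_{j,C}.
\]
The agreement set differs from $Z$ with probability at most $D/N$. By Step~1,
for large $N$, \emph{every} pair with agreement set $Z$ satisfies
\begin{equation}\label{eq:close}
|f_j(p,q)-G_j(Z)|\le(2D+1)\delta+2D/N\le\eps/2 .
\end{equation}

\emph{Step 3: concentration.}
Let $\kappa_i=\sum_j\sum_{C\ni i}|c_{j,C}|2^{-|C|/2}$. Since
$k2^{-k/2}\le2$ for all $k\ge0$, we have $\sum_i\kappa_i\le2J$. Call slot $i$
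\emph{heavy} if $\kappa_i>D^{-1/2}$, and \emph{light} otherwise. At most
$2J\sqrt D$ slots are heavy.

Given $a$, form $Z$ by omitting the heavy slots and including each light slot
$i$ independently with probability $(1+\eta_ia_{e(i)})/4\le\frac12$. Define
$F_j(a)=\Ex\,G_j(Z)$. This is a polynomial with $\|F_j\|_1\le1$.

For sets $C,C'$ of light slots, the events $C\subseteq Z$ and
$C'\subseteq Z$ are independent if the sets are disjoint. Otherwise their
covariance lies between $0$ and $2^{-|C\cup C'|}\le2^{-|C|/2-|C'|/2}$. Hence
\[
\operatorname{Var}G_j(Z)\le\sum_{i\text{ light}}\kappa_i^2\le2J/\sqrt D .
\]
The right side of \eqref{eq:inner} has variance at most $1/D'$, and its mean
is within $J\sqrt D/D'$ of $a_e/(4\sqrt n)$. These three bounds tend to zero
as $D'$ grows, uniformly in $a$ and in the maps.

For large $D'$, Chebyshev's inequality therefore gives one $Z$ for which all
$n$ values \eqref{eq:inner} are within $\eps$ of their targets and all
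$G_j(Z)$ are within $\eps/2$ of $F_j(a)$. Take any pair with agreement set
$Z$ and apply \eqref{eq:close}.
\end{proof}

Now assume (a), with constant $c$. Let $n=|E|$ and $\ga'=8\sqrt{n\ga}$, with
$\ga$ small enough that (a) applies to $\ga'<1$. Let $L$ be the largest
integer below $c\ln\frac1{\ga'}$, and put $\zeta=\ga^{(L+1)/2}$. Suppose a
feature map has margin $\mu>4\zeta$. Apply Lemma~\ref{lem:canon} with one
index for each node and $\eps=\min\{\zeta,\ga/(2T)\}$. Give node $\nu$ the
polynomial $F_\nu(\sqrt\ga\,\theta)$, truncated to degree $L$. On tables,
truncation changes its value by at most $\zeta$.

Let $\theta$ have gap $\ga'$, and take $w,x$ from the lemma at
$a=\sqrt\ga\,\theta$. The table $a/(4\sqrt n)$ has gap $2\ga$. So the table
$(w\cdot x_e)_e$ has the same best output as $\theta$, with gap
$2\ga-2T\eps\ge\ga$. Our polynomial scores differ from
$v(w)\cdot\Phi(x,\nu)$ by at most $2\zeta<\mu/2$, so they return this output.

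We have solved all tables with gap $\ga'$ in degree $L$, contrary to (a).
Thus every margin satisfies
\[
\mu\le4\zeta\le4\exp\Bigl(-\frac c2\ln\frac1\ga\,\ln\frac1{\ga'}\Bigr).
\]
This is (b), after decreasing $c$ and $\ga_0$. \qed

\section*{Appendix B. Proof of Proposition~\ref{prop:match}}

We follow \citet{newman64} and \citet{beigel95}. Let
$r=\lceil\log_2(2T/\ga)\rceil$, let $k$ be least with $9^k\ge8K^T$, and put
\[
q(t)=\prod_{i=0}^r(t+2^{-i})^{2k},\qquad D(t)=q(t)+q(-t).
\]
Then $D(t)\ge2^{-kr(r+1)}$ for all real $t$. For $t\in[2^{-r},1]$, each ratio
$|2^{-i}-t|/(2^{-i}+t)$ is at most $1$ and some ratio is at most $1/3$. So
$q(-t)\le9^{-k}q(t)$ on this interval.

Write $t_{yy'}=(S(y)-S(y'))/(2T)$. Let $\Pi$ be the product of $D(t_{yy'})$
over unordered pairs of distinct outputs, and define
\[
P_y=\Pi\prod_{y'\ne y}\frac{q(t_{yy'})}{D(t_{yy'})}.
\]
The denominators cancel, so $P_y$ is a nonnegative polynomial. On a table
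with gap $\ga$, the best output has $P_y\ge7\Pi/8$, and the others sum to at
most $\Pi/8$. Score a node by the sum of $P_y$ over its completions. The
correct node then leads its whole level by at least $3\Pi/4\ge2^{-O(r^2)}$,
so the search succeeds at any widths.

These scores have degree $L=O(r)$ and coefficient norm at most $A=2^{O(r)}$.
A monomial in the table satisfies
$\prod_{l=1}^j(w\cdot x_{e_l})=w^{\otimes j}\cdot\bigotimes_{l=1}^jx_{e_l}$.
So each score is the inner product of $(w^{\otimes j})_{j\le L}$, of norm at
most $\sqrt{L+1}$, with a feature vector of norm at most $A$. Normalizing
both leaves a margin of $2^{-O(r^2)}$. \qed

\section*{Appendix C. Proofs of Theorem~\ref{thm:upper} and
Corollary~\ref{cor:perc}}

For $t<K$ let $b_t=K^t$. For $t\ge K$, write $t=\tau+i$, where $\tau$ is a
multiple of $K$ and $0\le i<K$, and let
\[
b_t=K^i\bigl(i+1+(K-1-i)\,b_{\tau-1}\bigr).
\]
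Then $b_{\tau+K-1}=K^K$, and so every $b_t\le K^{2K}$.

At level $T$, score $y$ by $S(y)/T$. At earlier levels $t<K$, all scores are
zero. At an earlier level $t=\tau+i\ge K$, say that a node is in \emph{group}
$j$ if its tag at position $\tau$ is $j$. Nodes outside group $i$ get score
$2$. A node in group $i$ gets $S(y_1,\dots,y_\tau)/T\in[-1,1]$. Let the table
have gap $\ga$, and perturb each score by less than $\ga/(2T)$.

We claim that after level $\tau+i$, each group $j\le i$ has exactly $K^i$
nodes, while each group $j>i$ has all $K^i$ descendants of each of its
$b_{\tau-1}$ candidates at level $\tau$. By induction on $i$, there are
$K^i(i+(K-1-i)b_{\tau-1})$ candidates outside group $i$. They outrank all of
group $i$, and they leave it exactly $K^i$ places. This proves the claim.

If the correct node is outside group $i$, it is kept. If it is inside, its
prefix of length $\tau$ beats every other such prefix ending in $i$ by at
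least $\ga$, since both can be completed with the correct suffix. The $K^i$
descendants of that prefix therefore take all $K^i$ places. So the best
output is a candidate at level $T$, where it is returned.

The scores have degree one and do not depend on $\ga$. Up to a factor
$1/\sqrt5$, they are given by $v(w)=(w,2)/\sqrt5$, with $\Phi(x,\nu)$ equal
to $0$, to $(0,1)$, or to $(\frac1T\sum x_e,0)$, the sum being over the edges
of the scored prefix. This proves Theorem~\ref{thm:upper}.

For Corollary~\ref{cor:perc}, start from $w=0$ and search with the target
$w/\max\{1,\|w\|\}$. Let $y$ be the training output. If its prefix is lost at
level $\tau+i$, then it lies in group $i$, and some kept node of that group
has a different prefix of length $\tau$ that scores at least as well.
Complete that prefix with the suffix of $y$ to obtain $y'$. If instead the
error occurs at level $T$, let $y'$ be the returned output. In either case,
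add $\Delta=\sum_{e\in y}x_e-\sum_{e\in y'}x_e$ to $w$ and move to the next
example.

This is a violation-fixing update in the sense of \citet{huang12}. We have
$w\cdot\Delta\le0$ and $\|\Delta\|\le R$, while $w^*\cdot\Delta\ge\ga$ for
the separating vector $w^*$, whose norm is at most one. After $m$ updates,
$m\ga\le w^*\cdot w\le\|w\|\le R\sqrt m$, so $m\le R^2/\ga^2$. \qed

\end{document}
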